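# On the Optimal Delay under Partial Centralization: From log to log\*

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsitsiklis and Xu studied $N$ stations that keep a fraction $1-p$ of their capacity and pool the rest in a central server. With exponential service, they found that any $p>0$ brings the average queue length down to $\log_{\frac1{1-p}}\frac1{1-\lambda}$, when $N\to\infty$ and then the load $\lambda\to1$. We ask how small the delay of this architecture can be made, in the same order of limits. We assume Poisson arrivals and free preemption, and allow any task-size distribution with finite mean and any side information that a task reveals about its size on arrival.

We show that the optimal average queue length is governed by the number of steps that an explicit scalar recursion takes to reach $\log\frac1{1-\lambda}$. The two agree asymptotically within universal constant factors if sizes have a finite moment of order above one. Under regularity conditions, their ratio tends to one.

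For exponential sizes that are known on arrival, the optimum is $\log_{\frac1{1-p}}\log\frac1{1-\lambda}+O(1)$, a *second* exponential improvement. For Pareto sizes, it is doubly logarithmic even when sizes are unknown, and is $\log^*\frac1{1-\lambda}+O(1)$ when they are known. No size distribution and no size information make it bounded.

## 1 Introduction

### 1.1 Centralization and Task Sizes

A small amount of shared capacity can change how a large system responds to load. Xu [11] and Tsitsiklis and Xu [10] made this precise for a server farm in which each of $N$ stations receives tasks at rate $\lambda<1$ and has a local server of speed $1-p$. A central server of speed $pN$ helps a longest queue. For large $N$, the average queue length grows like $\frac1{1-\lambda}$ if $p=0$, but like $\log_{\frac1{1-p}}\frac1{1-\lambda}$ if $p>0$.

Their tasks are memoryless and indistinguishable, and [11] leaves open what happens under other policies and under general, possibly heavy-tailed, traffic. Two settings make these questions pressing.

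**Primary motivation: tasks of unequal size.** Computing workloads mix many short tasks with a few very long ones. A heavy tail can make the mean delay of a first-come-first-served station infinite. Does the benefit of centralization survive such traffic?

**Secondary motivation: scheduling with predictions.** A scheduler often knows something about a task, such as its length or a predicted running time. Without centralization, exact knowledge of exponential sizes saves only a logarithmic factor [1]. How much is it worth once a little capacity is pooled?

Both are cases of one question: is the logarithm the limit of what partial centralization can achieve, and if not, what is?

### 1.2 Overview of Main Contributions

Fix $p\in(0,1)$. Let $Q^*(\lambda)$ be the least average number of tasks per station, as $N\to\infty$, over preemptive policies that know $\lambda$ and the task statistics but not the future. By Little's law, this is $\lambda$ times the mean delay.

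1. On the **qualitative** side, the logarithm is the slowest of a hierarchy of scalings.

   - For exponential sizes known on arrival,
     $$Q^*(\lambda)=\log_{\frac1{1-p}}\log\frac1{1-\lambda}+O(1).$$
   - The scaling stays doubly logarithmic, with base $1+p$, if each size is predicted correctly with any fixed probability in $(0,1)$ and the prediction is otherwise an independent sample.
   - Heavy tails help. For Pareto sizes with index $\alpha>1$, the optimum is $\log_{\frac\alpha{\alpha-1}}\log\frac1{1-\lambda}+O(1)$ if sizes are unknown, and $\log^*\frac1{1-\lambda}+O(1)$ if they are known.

2. On the **technical** side, we assign to each task a *credit*, which measures how well it protects its local server from running out of work. A recursion built from the distribution of the credit gives:

   - a lower bound for every policy and every $N$;
   - an upper bound as $N\to\infty$, from a policy in which each station acts on local information and never moves a task that it has started.

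   Both bounds need only a finite mean size. If sizes have a finite moment of order above one, the bounds match within universal constant factors as $\lambda\to1$. In the examples above they match up to an additive constant.

These results concern the mean delay. Our policy makes a few tasks wait very long, and the $O(1)$ terms depend on $p$ and the task statistics.

### 1.3 Related Work

The closest work after [10, 11] is by Spencer, Sudan and Xu [9]. They view a station as a queue that may redirect tasks at rate $p$. For memoryless service, they prove that $\log_{\frac1{1-p}}\frac1{1-\lambda}$ is optimal among online policies, and that a logarithmic window of *future* information makes the delay bounded. Xu [12] shows that a window of this order is necessary. We borrow from [9] the idea of running the stations separately and feeding their overflow to a central queue. In these papers, service times belong to the server and not to the task, so the choice of which tasks to keep does not arise. That choice is the source of our gains.

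Hellemans, Kielanski and Van Houdt [3] study the longest-queue policy of [10] with phase-type sizes, through a cavity process whose exactness they assume. They find that variability can make queues arbitrarily long. We know of no earlier result on the optimal delay of this architecture with general sizes or with size information.

For a single server, the heavy-traffic delay of shortest-remaining-processing-time (SRPT) scheduling is described in [1, 5], and limited size information is studied in [6, 7]. Our description of a task by a label and an age follows [8]. Holding back work to prevent idleness is the idea behind safety stocks in heavy-traffic control [2]. Here the stock is built from a few tasks of rapidly increasing size. The exponential martingale that we use is classical.

### 1.4 Organization of the Paper

Section 2 sets up the model and Section 3 states the results. Section 4 outlines the proofs and gives two basic lemmas. Sections 5 and 6 prove the lower and upper bounds, and Section 7 derives the asymptotics. Appendix A works out the examples.

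## 2 Model and Notation

### 2.1 Model

Fix $p\in(0,1)$ and write $\mu=1-p$.

1. **Arrivals.** Tasks arrive at $N$ initially empty stations in independent Poisson streams of rate $\lambda\in(0,1)$.

2. **Tasks.** Each task carries an independent copy of a pair $(S,Z)$. The *size* $S>0$ has mean $1$. The *label* $Z$ takes values in a standard Borel space and is visible on arrival. Sizes are *known* if $Z=S$ and *unknown* if $Z$ is constant. The *age* of a task is the service it has received. It leaves when its age reaches $S$.

3. **Service.** Local server $n$ divides a speed of at most $\mu$ among the tasks that arrived at station $n$. The central server divides a speed of at most $pN$ among any tasks. Preemption is free.

4. **Policies.** A policy is a measurable rule that assigns these speeds, possibly using an independent random seed. The *history* at time $t$ consists of the seed and the arrivals, labels, service and departures up to $t$. We require that it be unchanged if we alter the arrivals after $t$, or replace the sizes of the tasks present at $t$ by any values exceeding their ages.

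In [11], exponential service is approximated by service tokens. We model the service itself, since sizes must now belong to tasks.

Let $Q_n(t)$ count the unfinished tasks that arrived at station $n$. Define
$$Q_N^*(\lambda)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1{NT}\int_0^T\sum_{n=1}^N\mathbb E\,Q_n(t)\,dt .$$
Processor sharing gives $Q_1^*(\lambda)\le\lambda/(1-\lambda)$. Two systems can be run side by side, so $NQ_N^*$ is subadditive in $N$. Hence
$$Q^*(\lambda):=\lim_{N\to\infty}Q_N^*(\lambda)=\inf_NQ_N^*(\lambda).$$

### 2.2 Task State and Credit

The function $\psi(s)=\mu s-1+\mathbb Ee^{-sS}$ is strictly convex on $[0,\infty)$, with $\psi(0)=0$, $\psi'(0)=-p$ and $\psi(\infty)=\infty$. Let $\theta$ be its unique positive root, so that $\psi'(\theta)>0$. For exponential sizes, $\theta=p/(1-p)$.

The **credit** of a task with label $z$ and age $a$ is
$$c(z,a)=-\log\mathbb E\big[e^{-\theta(S-a)}\,\big|\,Z=z,\ S>a\big]\in(0,\infty).$$
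The function $c(z,a)+\theta a=-\log\mathbb E[e^{-\theta S}\mid Z=z,S>a]$ is right-continuous and nondecreasing in $a$. In particular, as long as the task is unfinished,
$$c(z,a+u)\ge c(z,a)-\theta u,\qquad u\ge0. \tag{1}$$
We also write $\bar c=-\log\mathbb Ee^{-\theta S}$ for the credit of a new task whose label has not been read.

### 2.3 Notation

We set
$$\varepsilon=1-\lambda,\qquad L=\log\frac1{1-\lambda}.$$
The iterated logarithm $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. The letter $C$ denotes constants that depend only on $p$ and the law of $S$. In asymptotic statements, $p$ and the law of $(S,Z)$ are fixed, and $f\sim g$ means $f/g\to1$.

## 3 Summary of Main Results

### 3.1 Definition of the Credit Recursion

**Definition 1 (Credit Recursion).** Let $Y$ be the credit of a task at a randomly chosen unit of work:
$$\mathbb P(Y\in B)=\mathbb E\int_0^S\mathbf 1\{c(Z,a)\in B\}\,da .$$
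For $x>0$, let
$$\varphi(x)=\sup\{y:\mathbb P(Y\ge y)\ge e^{-x}\}.$$
For $\kappa>0$, let $K_\kappa(L)$ be the number of iterations of
$$\Phi_\kappa(x)=x+\varphi(\kappa x)$$
needed to go from $x=1$ to a value of at least $L$.

The function $\varphi$ is positive, finite and nondecreasing, and
$$\mathbb P(Y>\varphi(x))\le e^{-x}\le\mathbb P(Y\ge\varphi(x)). \tag{2}$$

**Interpretation of the recursion.** Suppose a local server holds tasks of total credit $x$ and accepts all arrivals at rate $1$. Then it runs out of work with probability $e^{-x}$ (Section 4.2). Local servers can afford to idle only a fraction of order $\varepsilon$ of the time, so a station needs total credit of about $L$.

One huge task would supply this credit, but it would soon be used up. Tasks of credit above $\varphi(x)$ account for at most a fraction $e^{-x}$ of all work. They can be kept in stock only if smaller tasks, of total credit about $x$, keep the server busy the rest of the time. So a stock of credit $x$ can shelter one more task, of credit $\varphi(x)$, and $K_1(L)$ counts the tasks needed.

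### 3.2 Optimal Delay Scaling

**Theorem 2 (Optimal Delay).** *Let $p\in(0,1)$, and let $(S,Z)$ have any law with $\mathbb ES=1$. For every $\delta\in(0,1)$, as $\lambda\to1$,*
$$(1-o(1))\,K_{1+\delta}(L)\ \le\ Q^*(\lambda)\ \le\ K_{1-\delta}(L)+\log^*L+O(1). \tag{3}$$
*In particular, $Q^*(\lambda)\to\infty$. If $\mathbb ES^{1+\eta}<\infty$ for some $\eta>0$, then $Q^*(\lambda)\ge\log^*L-O(1)$, and*
$$\big(\tfrac12-o(1)\big)K_1(L)\ \le\ Q^*(\lambda)\ \le\ 3K_1(L)+O(1). \tag{4}$$

*Proof.* See Section 7.1. ∎

When $\varphi$ is regular, the constants disappear.

**Theorem 3 (Exact Asymptotics).** *As $\lambda\to1$:*

*(a) If $\varphi$ is regularly varying at infinity with index $\rho\in[0,1)$, then $Q^*(\lambda)\sim\dfrac{L}{(1-\rho)\varphi(L)}$.*

*(b) If $\varphi(x)\sim\gamma x$ with $\gamma>0$, then $Q^*(\lambda)\sim\log_{1+\gamma}L$. If moreover $\varphi(x)=\gamma x+O(\log x)$, then $Q^*(\lambda)=\log_{1+\gamma}L+O(1)$.*

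*(c) If $\log\varphi(x)\sim\rho\log x$ with $\rho>1$, then $Q^*(\lambda)\sim\log_\rho\log L$.*

*(d) If $\mathbb ES^{1+\eta}<\infty$ and $\varphi(x)\ge\exp(x^\beta)$ for some $\eta,\beta>0$ and all large $x$, then $Q^*(\lambda)=\log^*L+O(1)$.*

*Proof.* See Section 7.2. ∎

In the next statement, all laws are scaled to have mean $1$. The Weibull law has $\mathbb P(S>s)=e^{-(s/s_0)^\beta}$. The Pareto law has $\mathbb P(S>s)=(s_0/s)^\alpha$ for $s\ge s_0$. For the lognormal law, $\sigma^2$ is the variance of $\log S$.

**Corollary 4 (A Hierarchy of Scalings).** *With $L=\log\frac1{1-\lambda}$, the optimum $Q^*(\lambda)$ is as follows.*

| Size distribution | Sizes unknown | Sizes known |
|---|---|---|
| Weibull, $\beta>1$ | $\sim L/\bar c$ | $\sim\frac{\beta}{(\beta-1)\theta s_0}L^{1-1/\beta}$ |
| Exponential | $\sim L/\log\frac1{1-p}$ | $\log_{\frac1{1-p}}L+O(1)$ |
| Weibull, $\beta<1$ | $\sim\frac{\beta}{1-\beta}\,\frac{L}{\log L}$ | $\sim\log_{1/\beta}\log L$ |
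| Lognormal | $\sim\sqrt{2L}/\sigma$ | $\log^*L+O(1)$ |
| Pareto, $\alpha>1$ | $\log_{\frac\alpha{\alpha-1}}L+O(1)$ | $\log^*L+O(1)$ |

*Further, let $S$ be exponential. Let $Z$ equal $S$ with probability $\pi\in(0,1)$, independently of $S$, and be an independent copy of $S$ otherwise. Then $Q^*(\lambda)=\log_{1+p}L+O(1)$.*

*Proof.* See Appendix A. ∎

The entry for unknown exponential sizes is the scaling of [9, 10, 11]. In the last three rows, the leading term does not depend on $p$: to first order, any amount of centralization is as good as any other.

### 3.3 Bounds at a Fixed Load

Both theorems follow from two non-asymptotic bounds. A **ladder** is a sequence $1\le x_0<x_1<\dots<x_K$, with steps $y_k=x_k-x_{k-1}$.

**Proposition 5 (Lower Bound).** *For every $\lambda\in(0,1)$, every $N$ and every ladder,*
$$Q_N^*(\lambda)\ge K-C\sum_{k=1}^Kk^3x_{k-1}e^{x_{k-1}}\big(\varepsilon+\mathbb P(Y>y_k)\big).$$

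**Proposition 6 (Upper Bound).** *There is a constant $C$ such that, for every $\lambda\in(0,1)$ and every ladder with $x_K\ge L+C$ and all $\mathbb P(Y\ge y_k)>0$,*
$$Q^*(\lambda)\le K+Cx_0+C\sum_{k=1}^K\frac{x_k^2\,e^{-x_{k-1}}}{\mathbb P(Y\ge y_k)}.$$

These are proved in Sections 5 and 6.

## 4 Probabilistic Preliminaries

### 4.1 Overview of Technical Approach

For the lower bound, we show that a station whose low-credit tasks have little total credit is likely to cause idling or service to high-credit tasks. Both have a small budget. This gives one constraint for each step of the ladder, and meeting all the constraints takes about $K$ tasks.

For the upper bound, each station keeps a stack of $K$ interrupted tasks, the $k$th with credit at least $y_k$. That task is resumed at a rate of at most about $e^{-x_{k-1}}$. While it is being replaced, a longer waiting line takes over its role. This happens so rarely that the longer line adds little to the average.

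### 4.2 Conditional Sizes and First Passage

Call a random time $\tau$ *observable* if the alterations in the definition of a policy, made at $t=\tau$, leave $\tau$ unchanged. Fixed times are observable.

**Lemma 7.** *Given the history at a finite observable time, the sizes of the tasks present are independent. A task with label $z$ and age $a$ has the law of $S$ given $Z=z$ and $S>a$. Later arrivals are independent of these sizes and have their original law.*

*In particular, if $W$ is the remaining work of a set of tasks chosen from the history, and $X$ is their total credit, then*
$$\mathbb E[e^{-\theta W}\mid\text{history}]=e^{-X}. \tag{5}$$

*Proof.* The claim about later arrivals is the strong Markov property of the marked Poisson input.

Condition on the seed, the arrival times and the labels, which leaves the sizes independent. Fix the set $F$ of departed tasks, the set $U$ of present tasks, and the sizes in $F$. Suppose some vector of sizes in $U$ produces this outcome, with ages $a_i$. Then every vector in the orthant $\prod_{i\in U}(a_i,\infty)$ produces the same history. Any two such orthants intersect, so they have the same history and coincide.

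Observing the history therefore reveals the sizes in $F$, and reveals only that the sizes in $U$ lie in this orthant. A product law conditioned on an orthant is the stated product law. ∎

The policy of Section 6 reads a label only when it starts the task, and may take several steps at one instant. The same proof applies after any such step, with unread labels left out of the history and the conditioning. Indeed, the pair of an unstarted task can be changed freely without affecting the history.

Unstarted tasks then have independent pairs with the original law, and each contributes $\bar c$ in (5). We also obtain Wald's identity. If $\nu$ tasks are selected by a criterion known just before each is started, then for $f\ge0$,
$$\mathbb E\sum_{i\text{ selected}}f(S_i,Z_i)=\mathbb E\nu\cdot\mathbb Ef(S,Z). \tag{6}$$

**Lemma 8.** *Let $A(u)$ be the work brought in time $u$ by Poisson arrivals of rate $\lambda\le1$. For $w\ge0$, let $\zeta_w=\inf\{u\ge0:w+A(u)\le\mu u\}$.*

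*(a) If $s>\theta$ and $q=\mu s-\lambda(1-\mathbb Ee^{-sS})$, then $q\ge\psi'(\theta)(s-\theta)$ and $\mathbb Ee^{-q\zeta_w}=e^{-sw}$.*

*(b) If $\lambda=1$, then $\mathbb P(\zeta_w<\infty)=e^{-\theta w}$.*

*Proof.* We have $q\ge\psi(s)\ge\psi'(\theta)(s-\theta)>0$ by convexity. The process $\exp\{s(\mu u-A(u))-qu\}$ is a martingale of mean one. It is at most $e^{sw-qu}$ up to time $\zeta_w$, with equality at $\zeta_w$ because $A$ only jumps upward. Optional stopping gives (a). Letting $s\downarrow\theta$ gives (b). ∎

## 5 A Lower Bound for All Policies

Fix $N$ and a policy of finite cost. There is a sequence of times $T\to\infty$ along which $\sum_n\mathbb EQ_n(T)$ is bounded. All limits in this section are taken along it.

### 5.1 The Budget of a Station

For $y>0$, let $\omega_n(I)$ be the sum of two amounts over a time interval $I$:

- the unused capacity of local server $n$;
- the service, from either server, given to tasks of station $n$ while their credit exceeds $y$.

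**Lemma 9.** $\sum_n\mathbb E\,\omega_n([0,T])\le NT\big(\varepsilon+\mathbb P(Y>y)\big)+o(T)$.

*Proof.* For any $M$, the expected work left at time $T$ is at most
$$M\sum_n\mathbb EQ_n(T)+NT\,\mathbb E[S;S>M].$$
Since $M$ is arbitrary, it is $o(T)$. The expected work done is thus $\lambda NT-o(T)$, of which the central server does at most $pNT$. So the expected unused local capacity is at most $\varepsilon NT+o(T)$.

A task receives at most $\int_0^S\mathbf 1\{c(Z,a)>y\}\,da$ of service at credit above $y$. Summing over arrivals gives a mean of $\lambda NT\,\mathbb P(Y>y)$. ∎

Under $\mathbb P_T$, we observe a uniformly chosen station at a uniformly chosen time in $[0,T]$. Let $X(y)$ be the total credit of those of its tasks whose credit is at most $y$.

**Lemma 10.** *For $x\ge1$, $y>0$ and $h\in(0,1]$,*
$$\limsup_T\ \mathbb P_T\big(X(y+h)\le x\big)\le\frac{Cxe^x}{h}\big(\varepsilon+\mathbb P(Y>y)\big).$$

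*Proof.* Fix a station $n$ and a time $t$. Call a task present at $t$ *low* if its credit is at most $y+h$, and *high* otherwise. Let $W$ and $X$ be the remaining work and the total credit of the low tasks. Put $d=h/\theta$, and let $\zeta=\zeta_{W+d}$ be defined from the station's arrivals after $t$.

Suppose $\zeta<\infty$. The local capacity during $(t,t+\zeta]$ exceeds by $d$ the work of the low tasks and the new arrivals. So at least $d$ units of it are unused or given to high tasks. By (1), each high task has credit above $y$ throughout its next $d$ units of service, whichever server provides them. Hence $\omega_n((t,t+\zeta])\ge d$.

Take $s=\theta(1+1/x)$ and $q$ as in Lemma 8, so that $1/q\le Cx$. We have shown that
$$\int_t^\infty e^{-q(u-t)}\,\omega_n(du)\ge d\,e^{-q\zeta}.$$
By Lemmas 7 and 8 and Jensen's inequality,
$$\mathbb E[e^{-q\zeta}\mid\text{history}]=e^{-sd}\,\mathbb E[e^{-sW}\mid\text{history}]\ge e^{-2}e^{-(1+1/x)X}\ge e^{-x-3}\,\mathbf 1\{X\le x\}.$$

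Now take expectations, integrate over $t\in[0,T]$ and sum over $n$. The measure $\sum_n\omega_n$ has density at most $N$, so
$$d\,e^{-x-3}\,NT\ \mathbb P_T\big(X(y+h)\le x\big)\le\frac1q\sum_n\mathbb E\,\omega_n([0,T])+\frac N{q^2}.$$
Lemma 9 completes the proof. ∎

### 5.2 Proof of Proposition 5

Let $x_k'=x_k+\sum_{j=1}^kj^{-2}\le x_k+2$. At the observed station, call $k\in\{1,\dots,K\}$ *bad* if $X(y_k+k^{-2})\le x_{k-1}'$. Let $m$ be the largest bad index, or $0$ if there is none. List the credits of the station's tasks as $c_1\le c_2\le\cdots$.

We claim that, for $0\le i\le K-m$, there are at least $i$ tasks and
$$c_1+\dots+c_i\le x_{m+i}'.$$
This is clear for $i=0$. Assume it for some $i<K-m$, and put $k=m+i+1$. The tasks of credit at most $y_k+k^{-2}$ form an initial segment of the list. Since $k$ is not bad, their total exceeds $x'_{k-1}\ge c_1+\dots+c_i$. So the segment contains an $(i+1)$th task, and $c_{i+1}\le y_k+k^{-2}$. This proves the claim.

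The station therefore holds at least $K-m\ge K-\sum_kk\,\mathbf 1\{k\text{ is bad}\}$ tasks. Take expectations under $\mathbb P_T$ and apply Lemma 10 with $h=k^{-2}$. ∎

## 6 The Parking Policy

### 6.1 Construction at One Station

Fix a ladder and put $b_k=\lceil x_k/\bar c\rceil$. We first consider one station with arrival rate $1$ and speed $\mu$, which can *forward* unstarted tasks elsewhere. Its state consists of:

- a *level* $k\in\{0,\dots,K\}$;
- one *parked* task in each of the slots $k+1,\dots,K$;
- at most one *active* task, which is served at speed $\mu$;
- $w$ *waiting* tasks, whose labels have not been read.

The station starts empty at level $K$. The following rules are applied instantly and repeatedly, with earlier rules taking priority.

1. **Forward.** If $w>2b_k$, forward the $w-2b_k$ most recent waiting tasks.
2. **Start.** If no task is active and $w\ge1$, make the most recent waiting task active.
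3. **Resume.** If no task is active, $w=0$ and $k<K$, make the task in slot $k+1$ active and move to level $k+1$.
4. **Park.** If $k\ge1$, $w\ge b_k$ and the active task has credit at least $y_k$, put it in slot $k$ and move to level $k-1$.

Credits are right-continuous in the age, so the first time at which rule 4 applies is attained. Every parking is followed at the same instant by a start, so there are finitely many steps in finite time. The server idles only when the station is empty.

### 6.2 Time Spent at Each Level

An *exhaustion at level $k$* occurs when the active task finishes at level $k$ with $w=0$. Let $R_k$ count these in $[0,T]$.

**Lemma 11.** *For $0\le k\le K$, we have $\mathbb ER_k\le C(Te^{-x_k}+1)$. The expected idle time in $[0,T]$ is at most $C(Te^{-x_K}+1)$.*

*Proof.* Call each parking or forwarding step a *checkpoint*. Every task is started or forwarded at most once. So the number of checkpoints in $[0,T]$ is at most the number of arrivals, whose mean is $T$.

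Suppose a checkpoint leaves the station at level $i\le k$. Then at least $b_i$ tasks are waiting. Let $W$ be the remaining work of the waiting tasks and the tasks in slots $i+1,\dots,k$. By (5),
$$\mathbb E[e^{-\theta W}\mid\text{history}]\le\exp(-\bar c\,b_i-y_{i+1}-\dots-y_k)\le e^{-x_k}.$$
If an exhaustion at level $k$ occurs before the next checkpoint, the server has completed all these tasks and all later arrivals. This requires $\zeta_W<\infty$. By Lemma 8(b), its conditional probability is at most $e^{-x_k}$.

Let $k<K$. Between checkpoints the level cannot fall, and an exhaustion at level $k$ raises it above $k$. So at most one such exhaustion occurs between a checkpoint and the next, and only if the first leaves the level at most $k$. None occurs before the first checkpoint. Hence $\mathbb ER_k\le Te^{-x_k}$.

Exhaustions at level $K$ are the ends of busy periods. By the bound above, those busy periods that contain a checkpoint contribute at most $Te^{-x_K}$ to $\mathbb ER_K$. A new busy period ends without a checkpoint with probability at most $\mathbb Ee^{-\theta S}=e^{-\bar c}$. At most $R_K+1$ busy periods begin by time $T$, so
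$$\mathbb ER_K\le Te^{-x_K}+e^{-\bar c}(\mathbb ER_K+1).$$
This gives the bound on $\mathbb ER_K$. Since arrivals have rate $1$, the expected idle time equals the expected number of busy periods begun. ∎

Let $\Lambda_k$ be the time in $[0,T]$ during which the level is $k$, a task is active, and $w<b_k$.

**Lemma 12.** *For $1\le k\le K$, we have $\mathbb E\Lambda_k\le Cb_k(Te^{-x_{k-1}}+1)$.*

*Proof.* A *visit* is a maximal period in which the station is nonempty and at level $k$. It ends with an exhaustion at level $k$ or a parking in slot $k$. Every such parking, except possibly the last, is undone by an exhaustion at level $k-1$. So there are at most $R_k+R_{k-1}+2$ visits.

Within a visit, a *stretch* begins whenever a task is active, $w<b_k$, and no stretch is in progress. It ends when $w$ reaches $2b_k$, when the visit ends, or at time $T$. Let $\Gamma$ be the number of stretches, and let $\Lambda\ge\Lambda_k$ be their total length.

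*Number of stretches.* Each stretch other than the first of its visit follows a descent of $w$ from $2b_k$ to $b_k-1$. Consider the last start in this descent that is made with $w=2b_k$. From then until the descent ends, nothing is forwarded or parked.

Rule 2 takes the most recent task first. So when the descent ends, the server has completed the $b_k$ tasks that were most recent just before that start, and all later arrivals. By (5) and Lemma 8(b), this has conditional probability at most $e^{-\bar cb_k}\le e^{-x_k}$ for any given start. With Lemma 11,
$$\mathbb E\Gamma\le\mathbb E(R_k+R_{k-1}+2)+Te^{-x_k}\le C(Te^{-x_{k-1}}+1).$$

*Length of stretches.* Let $\nu$ count the starts made while a stretch is in progress. Nothing is forwarded during a stretch, so there are at most $\nu+2b_k\Gamma$ arrivals during stretches. Their expected number is $\mathbb E\Lambda$. Hence
$$\mathbb E\Lambda\le\mathbb E\nu+2b_k\,\mathbb E\Gamma.$$
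Choose $M$ with $\mathbb E\min(S,M)>\mu$. All tasks started in a stretch, except possibly the last, are completed in it. By (6),
$$\mathbb E\nu\cdot\mathbb E\min(S,M)\le\mu\,\mathbb E\Lambda+M\,\mathbb E\Gamma.$$
The last two inequalities give $\mathbb E\Lambda\le Cb_k\,\mathbb E\Gamma$. ∎

Let $T_k$ be the time in $[0,T]$ during which the station is nonempty and at level $k$. Let $S_{\max}$ be the largest size arriving in $[0,T]$. For every $M$ we have $\mathbb ES_{\max}\le M+T\,\mathbb E[S;S>M]$, so $\mathbb ES_{\max}=o(T)$.

**Lemma 13.** *For $1\le k\le K$,*
$$\limsup_{T\to\infty}\frac{\mathbb ET_k}{T}\le\frac{Cb_ke^{-x_{k-1}}}{\mathbb P(Y\ge y_k)}.$$

*Proof.* Let $\nu_k$ count the tasks started at level $k$ in $[0,T]$. These tasks are served only at level $k$, and all service at level $k$ goes to them. By (6), $\mu\,\mathbb ET_k\le\mathbb E\nu_k$.

By rule 4, such a task is served at credit at least $y_k$ only while $w<b_k$. At most one of them is unfinished at time $T$. Summing over these tasks,
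$$\sum_i\int_0^{S_i}\mathbf 1\{c(Z_i,a)\ge y_k\}\,da\le\mu\Lambda_k+S_{\max}.$$
By (6), the left side has mean $\mathbb E\nu_k\cdot\mathbb P(Y\ge y_k)$. Now apply Lemma 12. ∎

At level $k$, the station holds at most $K+1+2b_k$ tasks. Also, $b_k\le Cx_k$. So its number of tasks $Q(t)$ satisfies
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EQ(t)\,dt\le K+Cx_0+C\sum_{k=1}^K\frac{x_k^2e^{-x_{k-1}}}{\mathbb P(Y\ge y_k)}. \tag{7}$$

By (6), the expected number of starts is at least $\mu$ times the expected busy time. Hence the number $D$ of tasks forwarded in $[0,T]$ satisfies $\mathbb ED\le pT+C(Te^{-x_K}+1)$. If $x_K-L$ exceeds a large enough constant, then for all large $T$,
$$\mathbb ED\le p(1+\varepsilon)T. \tag{8}$$

### 6.3 Proof of Proposition 6

We now assemble the system of $N$ stations. Heavy tails can give the forwarded streams long memory, so we restart each station periodically.

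**Local servers.** Each station runs the rules above at speed $\lambda\mu$. Its arrival rate is $\lambda$, so this is the process of Section 6.1 with time slowed by the factor $\lambda$.

Time is cut into *frames* of length $T'=T/\lambda$, with an independent uniform offset at each station. The part of the first frame that lies before time $0$ is simulated with dummy tasks. At the end of a frame, the tasks at the station become a *leftover batch*, and the rules restart from the empty state. Frames are then independent and identically distributed. The time-average number of tasks governed by the rules is at most the average appearing in (7).

**Leftovers.** The remaining local speed $v=\varepsilon\mu$ serves the leftover batches, with preemptive priority to the newest. A batch has at most $B=K+1+2b_K$ tasks, so its work $V$ satisfies $\mathbb EV\le B\,\mathbb ES_{\max}=o(T)$.

Let $\tau$ be the time needed to clear a given batch. The event $\{\tau>jT'\}$ is independent of the work of the $j$th later batch. Hence, for every $u$,
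$$v\,\mathbb E\min(\tau,u)\le\mathbb EV\,\big(1+\mathbb E\min(\tau,u)/T'\big).$$
For large $T$, this gives $\mathbb E\tau\le\mathbb EV/(v-\mathbb EV/T')=o(T)$. The average number of leftover tasks per station is at most $B\,\mathbb E\tau/T'$, which tends to $0$ as $T\to\infty$.

**Central server.** Fix a large $T$. By (8), each station forwards tasks at a rate
$$r_0\le\lambda p(1+\varepsilon)=p(1-\varepsilon^2)<p.$$
Choose $r\in(r_0,p)$. Forwarded tasks join a pool. The central server runs $N$ independent Poisson clocks of rate $r$. At each tick it admits the oldest task in the pool, or a dummy task with size distributed as $S$ if the pool is empty. It serves admitted tasks by processor sharing.

The pairs of forwarded tasks have never been read, so the admitted tasks form a Poisson stream with independent sizes distributed as $S$. An M/G/1 processor-sharing queue with load $\varrho<1$ holds $\varrho/(1-\varrho)$ tasks on average [4]. Here this is $r/(p-r)$, which does not depend on $N$.

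It remains to show that the pool has mean size $o(N)$. Extend the frames and clocks to negative times, which makes them stationary. Let $\Delta_n(u)$ be the number of tasks forwarded by station $n$ in $[t-u,t]$, minus the number of ticks of clock $n$ in that interval. The pool at time $t$ holds at most $\sup_{u\ge0}\sum_n\Delta_n(u)$ tasks. The processes $\Delta_n$ are independent and identically distributed, with mean $(r_0-r)u$. For any $U$,
$$\frac1N\,\mathbb E\sup_{u\ge0}\sum_n\Delta_n(u)\le\mathbb E\sup_{u\le U}\Big(\frac1N\sum_n\Delta_n(u)\Big)^++\mathbb E\sup_{u>U}\Delta_1(u)^+.$$

The first term tends to $0$ as $N\to\infty$. This follows from the law of large numbers on a fine grid, because $\Delta_n$ is a difference of nondecreasing processes with linear means.

For the second term, observe that $\Delta_1$, sampled at frame boundaries, is a random walk with negative drift. Its increase within a frame is at most the Poisson number of arrivals in that frame. A Chernoff bound, summed over frames, shows that $\mathbb E\sup_u\Delta_1(u)<\infty$ and that $\Delta_1(u)\to-\infty$ almost surely. By dominated convergence, the second term tends to $0$ as $U\to\infty$.

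Thus the central server contributes nothing per station as $N\to\infty$. Letting $T\to\infty$ afterwards and using (7) proves the proposition. ∎

## 7 Analysis of the Credit Recursion

We use two elementary facts about increasing sequences $z_j\ge1$. Here $a,\beta>0$ are fixed.

- **(F1)** If $z_{j+1}\ge z_j+\exp(az_j^\beta)$, then at most $\log^*L+O(1)$ terms lie below $L$. Indeed, $u_j=a\beta z_j^\beta/2$ satisfies $u_{j+1}\ge e^{u_j}$ once $u_j$ exceeds a constant.
- **(F2)** If $z_0=1$ and $z_{j+1}\le\exp(az_j)$, then at least $\log^*L-O(1)$ steps are needed to reach $L$. Indeed, $u_j=2az_j$ satisfies $u_{j+1}\le e^{u_j}$.

### 7.1 Proof of Theorem 2

**Lower bound in (3).** Take $x_0=1$ and $x_k=\Phi_{1+\delta}(x_{k-1})$. Put $L'=L-5\log L$ and $K=K_{1+\delta}(L')$. Every step is at least $\varphi(1)$, so $k=O(x_{k-1})$ and $K=O(L)$. By (2), the sum in Proposition 5 is at most
$$\sum_{k\ge1}k^3x_{k-1}e^{-\delta x_{k-1}}+K^4Le^{L'-L}=O(1).$$
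Therefore
$$Q^*(\lambda)\ge K_{1+\delta}(L')-O(1). \tag{9}$$
The steps are nondecreasing, so each step after the $K$th is at least $(L'-1)/K$. Also $K\to\infty$, because $\varphi$ is finite. Hence
$$K_{1+\delta}(L)\le K+1+\frac{5K\log L}{L'-1}=(1+o(1))K.$$

**Upper bound in (3).** Take $x_0=1$ and
$$y_k=\min\big\{\varphi((1-\delta)x_{k-1}),\ e^{\delta x_{k-1}/4}\big\},$$
and stop at the first $K$ with $x_K\ge L+C$. The steps are bounded below by a positive constant. By (2), the sum in Proposition 6 is at most
$$\sum_{k\ge1}\big(x_{k-1}+e^{\delta x_{k-1}/4}\big)^2e^{-\delta x_{k-1}}=O(1).$$

It remains to bound $K$. Consider the steps that begin below $L$. At most $K_{1-\delta}(L)$ of them use the first term of the minimum, because $\Phi_{1-\delta}$ is increasing. At most $\log^*L+O(1)$ use the second, by (F1). Only $O(1)$ steps begin at or above $L$. This proves (3).

**The moment condition.** Assume $\mathbb ES^{1+\eta}<\infty$. If $c(z,a)\ge y\ge2$, Markov's inequality gives
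$$\mathbb P\big(S-a\le y/(2\theta)\,\big|\,Z=z,\ S>a\big)\le e^{y/2}e^{-y}\le\tfrac12.$$
Integrating over labels and ages,
$$\mathbb P(Y\ge y)\le2\,\mathbb E\big(S-y/(2\theta)\big)^+=O(y^{-\eta}).$$
Thus $\varphi(x)=O(e^{x/\eta})$. By (F2), $K_\kappa(L)\ge\log^*L-O(1)$ for each $\kappa$. With (9), this gives $Q^*(\lambda)\ge\log^*L-O(1)$.

**Proof of (4).** If $z\ge2x$, then
$$\Phi_{2/3}(\Phi_{2/3}(z))\ge z+2\varphi(2z/3)\ge2\Phi_{4/3}(x).$$
Hence
$$K_{4/3}(L)\le K_1(L)\le K_{2/3}(L)\le2K_{4/3}(L)+O(1).$$
Now apply (3) with $\delta=1/3$, and use $\log^*L\le K_1(L)+O(1)$. ∎

### 7.2 Proof of Theorem 3

For the first-order statements in (a)–(c), we compute $K_\kappa(L)$ and let $\delta\downarrow0$ in (3). In each case $\log^*L=o(K_\kappa(L))$.

(a) Let $g(x)=\int_1^xdu/\varphi(\kappa u)$. Since $\varphi$ is regularly varying and $\varphi(x)=o(x)$, we have $g(\Phi_\kappa(x))-g(x)\to1$. By Karamata's theorem,
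$$K_\kappa(L)\sim g(L)\sim\frac{\kappa^{-\rho}L}{(1-\rho)\varphi(L)}.$$

(b) Each iteration adds $\log(1+\kappa\gamma)+o(1)$ to $\log x$, so $K_\kappa(L)\sim\log_{1+\kappa\gamma}L$.

For the refinement, take a large constant $x_0$ and use two ladders:

- In Proposition 5, take $y_k=\varphi(x_{k-1}+2\log x_{k-1})$, and stop when $x_K\ge L/2$.
- In Proposition 6, take $y_k=\varphi(x_{k-1}-3\log x_{k-1})$, and stop when $x_K\ge L+C$.

In both cases, $x_k=(1+\gamma)x_{k-1}+O(\log x_{k-1})$. The ladders grow geometrically, so the relative errors are summable and $\log x_k=k\log(1+\gamma)+O(1)$. Thus $K=\log_{1+\gamma}L+O(1)$ for both. By (2), the two error sums are at most
$$\sum_k\frac{k^3}{x_{k-1}}+K^4Le^{-L/2}\qquad\text{and}\qquad\sum_k\frac{x_k^2}{x_{k-1}^3},$$
and both are bounded.

(c) Each iteration adds $\log\rho+o(1)$ to $\log\log x$, so $K_\kappa(L)\sim\log_\rho\log L$.

(d) The lower bound is part of Theorem 2. For the upper bound, choose $0<\beta'<\min(\beta,1)$ and let $y_k=\exp(x_{k-1}^{\beta'})$. If $x_0$ is large, then $y_k\le\varphi(x_{k-1}/2)$. So the sum in Proposition 6 is at most $\sum_kx_k^2e^{-x_{k-1}/2}=O(1)$. By (F1), $K\le\log^*L+O(1)$. ∎

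## 8 Conclusions and Future Work

In a large, partially centralized system, a station must hold enough work to keep its local server busy. The optimal delay is set by the number of tasks needed to store that work. For memoryless, indistinguishable tasks, this number is logarithmic in $\frac1{1-\lambda}$. Size information or heavy tails can let a station store the work in far fewer tasks, and the credit recursion counts them.

Several questions remain. Our upper bound takes $N\to\infty$ first, and we have not determined how fast $N$ must grow with $\frac1{1-\lambda}$. The parking policy uses the load and the task statistics. It would be useful to know whether a parameter-free rule, such as local SRPT with a longest-queue-first central server, achieves the same scalings. We also do not know the optimum without preemption, or whether the $\log^*$ term in (3) can be removed when $S$ has no moment of order above one.

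## Appendix A: Proof of Corollary 4

In each case we compute $\varphi$ and apply Theorem 3.

**Known sizes.** Here $c=\theta(S-a)$, so $\mathbb P(Y>y)=\mathbb E(S-y/\theta)^+$.

- For exponential sizes, $\varphi(x)=\theta x$ and $1+\theta=\frac1{1-p}$. Apply (b).
- For Weibull sizes, $\varphi(x)\sim\theta s_0x^{1/\beta}$. Apply (a) if $\beta>1$ and (c) if $\beta<1$.
- For lognormal sizes, $\log\varphi(x)\sim\sigma\sqrt{2x}$. Apply (d).
- For Pareto sizes, $\log\varphi(x)\sim x/(\alpha-1)$. Apply (d).

**Unknown sizes.** Let $f$ and $\bar F$ be the density and tail of $S$. Then $Y=c(U)$, where $U$ has density $\bar F$ and
$$e^{-c(a)}=\int_0^\infty e^{-\theta u}\,\frac{f(a+u)}{\bar F(a)}\,du.$$

For Weibull sizes with $\beta\ge1$, the remaining size is stochastically nonincreasing in the age. So $c(a)\le c(0)=\bar c$, and right-continuity at $0$ gives $\varphi(x)\to\bar c$. Apply (a) with $\rho=0$. For exponential sizes, $\bar c=\log\frac1{1-p}$.

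In the other three cases, $f$ is eventually decreasing and $f(a+1)/f(a)\to1$. Hence
$$c(a)=\log\big(\bar F(a)/f(a)\big)+O(1)\qquad\text{as }a\to\infty.$$
By (1), $c$ is bounded on bounded intervals. Define $a_x$ by $\mathbb P(U>a_x)=e^{-x}$.

- For Weibull sizes with $\beta<1$, we have $c(a)\sim(1-\beta)\log a$ and $\log a_x\sim\beta^{-1}\log x$. So $\varphi(x)\sim\frac{1-\beta}\beta\log x$. Apply (a) with $\rho=0$.
- For lognormal sizes, $c(a)\sim\log a$, so $\varphi(x)\sim\log a_x\sim\sigma\sqrt{2x}$. Apply (a) with $\rho=1/2$.
- For Pareto sizes, $c(a)=\log a+O(1)$, so $\varphi(x)=x/(\alpha-1)+O(1)$. Apply (b).

**Unreliable predictions.** Given $Z=z$, the size equals $z$ with probability $\pi$ and is otherwise exponential. For $a\ge z$, the credit is $\bar c$. For $a<z$,
$$e^{-c(z,a)}=\frac{\pi e^{-\theta(z-a)}+(1-\pi)\mu e^{-a}}{\pi+(1-\pi)e^{-a}},$$
so $c(z,a)=\min\{\theta(z-a),a\}+O(1)$, uniformly.

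Consider the work done while this minimum exceeds $y$, and recall that $1+1/\theta=1/p$. Correct labels contribute $\pi\,\mathbb E(S-y-y/\theta)^+=\pi e^{-y/p}$. Incorrect labels contribute
$$(1-\pi)\int_y^\infty e^{-2a-y/\theta}\,da\le e^{-y/p}.$$
Hence $\varphi(x)=px+O(1)$, and (b) applies. ∎
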